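\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\pmax}{p_{\max}}
\newcommand{\pmin}{p_{\min}}

\title{Sharp Generalization Bounds for Preconditioned Gradient Methods\\
Through a Time-Varying Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much a fixed preconditioner can harm the generalization of a
gradient method that is stopped at an arbitrary time. Let the loss be
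$L$-Lipschitz and $\gamma$-strongly convex with condition number $\kappa$, and
let the preconditioner have condition number $\chi^2$. The Riemannian
contraction bound on the uniform stability of gradient flow is $\chi^3$ times
the usual rate $L^2/\gamma n$. We prove that for large sample size $n$ the true
worst-case factor is of order $\chi^{\sigma}$, where
$\sigma=\big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\big)^2$, and that the expected
generalization error can itself overshoot by this factor. For mini-batch
gradient descent the worst-case exponent is exactly $2\sigma$. We also show that
the flow is stable at rate $\mathcal O(n^{-1+\sigma/2})$ for every
preconditioner, however badly conditioned. The upper bounds come from an
explicit time-varying contraction metric.
\end{abstract}

\section{Introduction}

On a strongly convex loss, a preconditioner changes the route taken by a
gradient method but not its destination. The empirical risk minimizer has
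expected generalization error at most $2L^2/\gamma n$, however it is reached.
Much less is known about the models visited on the way, although these are the
models returned by early stopping. Kozachkov, Wensing and Slotine
\cite[Section 3.1]{kws} observed that the flow
\begin{equation}\label{eq:flow}
P\dot\theta=-\nabla R_S(\theta)
\end{equation}
on an empirical risk $R_S$ is contracting in the metric $P$. Let $\pmin,\pmax$
be the extreme eigenvalues of $P$, and let $\chi=\sqrt{\pmax/\pmin}$. In the
time unit where $\pmin=1$, their stability bound is $2\chi^3L^2/\gamma n$. They
also asked which metric gives the best bound, and they suggested that an
ill-conditioned metric leaves room for the generalization error to overshoot.

We ask how much of the dependence on $\chi$ belongs to the optimizer, and how
much only to the metric used to analyze it. The answer depends on the condition
number $\kappa$ of the loss, through
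\begin{equation}\label{eq:sigma}
r=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \sigma=r^2\in(0,1).
\end{equation}
In units of $L^2/\gamma n$, and up to constants depending on $\kappa$, the
stability of \eqref{eq:flow} is at most $\min\{\chi,\sqrt n\}^{\sigma}$ at every
time (Theorem~\ref{thm:flow}). For stochastic gradient descent with batch size
$b$ it is at most $\chi^\sigma\min\{\chi,\sqrt{n/b}\}^\sigma$
(Theorem~\ref{thm:sgd}). The factor $\chi^\sigma$ is attained by the expected
generalization error of the flow (Theorem~\ref{thm:lowflow}), and the factor
$\chi^{2\sigma}$ is attained by the stability of mini-batch descent
(Theorem~\ref{thm:lowsgd}). Without smoothness, the sharp factor for the flow is
$\min\{\chi,\sqrt n\}$ (Theorem~\ref{thm:nonsmooth}).

\subsection{Related Work}

Uniform stability is due to \cite{be}. It was applied to gradient methods in
\cite{hrs}, to convergent optimizers in \cite{cp}, and to contracting optimizers
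\cite{ls} in \cite{kws}. The closest later work is that of Vary et al.\
\cite{vary}, who bound the on-average stability of preconditioned stochastic
gradient descent using a family of constant metrics. We compare with it in
Section~\ref{sec:compare}. Preconditioning in linear regression is studied in
\cite{amari}. Instability results for accelerated gradient descent \cite{ak} and
for non-quadratic mirror descent \cite{vssk} place a harmful sequence of
Hessians along a trajectory, and our lower bounds use that idea.

The equation for the difference of two trajectories is a finite-dimensional
case of the non-autonomous evolution equations of J.-L.~Lions. For these, the
$L^2$ estimate in time extends to exponents near $2$ \cite{der}, but not to all
exponents \cite{bmv}. The counterexamples in \cite{bmv} use self-similar
solutions and time reversal. Ours do too, though we need symmetric coefficients
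and an exact pointwise exponent. Our metric is the quadratic $K$-functional of
interpolation theory \cite{bl}, and we treat the gradient through a sector
constraint as in \cite{lrp}.

\subsection{Algorithmic Stability Background}

A training set $S=(z_1,\dots,z_n)$ has empirical risk
$R_S(\theta)=\frac1n\sum_i\ell(\theta,z_i)$, where $\theta\in\R^m$. If the $z_i$
are i.i.d., the population risk is $R(\theta)=\Ex_z\,\ell(\theta,z)$. The
optimizer starts at a fixed point, runs for a time $T$, and returns $\theta_S$.
The starting point, $T$ and the symmetric positive definite matrix $P$ do not
depend on $S$.

\begin{definition}[Uniform Stability]
The uniform stability $\epsilon$ is the supremum of
$|\Ex[\ell(\theta_S,z)-\ell(\theta_{S'},z)]|$ over all $z$ and all $S,S'$ that
differ in one example. The expectation is over the randomness of the optimizer.
\end{definition}

The expected generalization error satisfies
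$|\Ex[R(\theta_S)-R_S(\theta_S)]|\le\epsilon$ \cite[Theorem 2.2]{hrs}. Except in
Section~\ref{sec:weak} we assume the following.

\begin{assumption}\label{ass}
Each $\ell(\cdot,z)$ is $\gamma$-strongly convex and has a $\beta$-Lipschitz
gradient on $\R^m$, with $\kappa=\beta/\gamma>1$. Moreover
$\|\nabla\ell(\cdot,z)\|\le L$ on a convex set that contains all trajectories of
the optimizer.
\end{assumption}

In particular $\epsilon\le L\sup_{S,S'}\Ex\|\theta_S-\theta_{S'}\|$. We write
$\|x\|_P^2=x^TPx$. Unless stated otherwise, the positive constants $c,C$ and
those hidden in $\lesssim$, $\asymp$ and $\mathcal O$ depend only on $\kappa$.
Multiplying $\ell$ and $P$ by the same number changes neither the trajectories
nor the ratio of $\epsilon$ to $L^2/\gamma n$. We use this to normalize
$\gamma$ and $\beta$.

\subsection{Contraction Background}

Let $x=\theta_S-\theta_{S'}$ be the difference of two solutions of
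\eqref{eq:flow}, and let $g=\nabla R_S(\theta_S)-\nabla R_S(\theta_{S'})$. Then
\begin{equation}\label{eq:sys}
P\dot x=-g+d,\qquad \ip{g-\gamma x}{g-\beta x}\le0,\qquad \|d\|\le\gamma E,
\end{equation}
with $E=2L/\gamma n$. The middle inequality, the \emph{sector condition}, is
\cite[Theorem 2.1.12]{nesterov}. It is equivalent to
$\|g-\frac{\beta+\gamma}2x\|\le\frac{\beta-\gamma}2\|x\|$, and it implies
$\ip xg\ge\gamma\|x\|^2$ and $\|g\|^2\le\beta\ip xg$. We call the flow
\emph{semi-contracting} in a metric $M(t)$ if $x^TMx$ is nonincreasing whenever
$d=0$.

\subsubsection{What the Metric $P$ Gives}

Every solution of \eqref{eq:sys} satisfies
$\frac{d}{dt}\|x\|_P^2\le-2\gamma\|x\|^2+2\gamma E\|x\|\le\gamma(E^2-\|x\|^2)$.
If $x(0)=0$, it follows that
\begin{equation}\label{eq:energy}
\|x(t)\|_P^2\le\min\{\pmax,\gamma t\}\,E^2 .
\end{equation}
Hence $\|x\|\le\chi E$, which already lowers the factor $\chi^3$ to $\chi$. The
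difference between a solution of \eqref{eq:flow} and a time shift of it solves
\eqref{eq:sys} with $E=0$, so $\|\dot\theta\|_P$ is nonincreasing. Strong
convexity gives
$\int_0^t\|\dot\theta\|_P^2=R_S(\theta(0))-R_S(\theta(t))\le L^2/2\gamma$, and
therefore
\begin{equation}\label{eq:speed}
\|\dot\theta(t)\|_P^2\le\frac{L^2}{2\gamma t}.
\end{equation}

\subsubsection{Sectors and Symmetric Matrices}

For vectors $x\neq0$ and $u$, put
\begin{equation}\label{eq:B}
B(x,u)=\frac{ux^T+xu^T-\ip xu I}{\|x\|^2}.
\end{equation}
This matrix is symmetric and maps $x$ to $u$. Its eigenvalues are among
$\pm\|u\|/\|x\|$ and $-\ip xu/\|x\|^2$, so its norm is $\|u\|/\|x\|$. Taking
$u=\frac{\beta+\gamma}2x-g$ shows that the sector condition holds exactly when
$g=Hx$ for some symmetric $H$ with $\gamma I\preceq H\preceq\beta I$.

\section{Main Results}

\subsection{Preconditioned Flows are Semi-Contracting in a Resolvent Metric}

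The flow contracts in the norm $\|\cdot\|_P$, while the loss is Lipschitz in the
Euclidean norm. Changing norms all at once costs a factor $\chi$. We change them
gradually as the stopping time approaches. For $s>0$ define
\[
K_s(x)=x^T(I+sP^{-1})^{-1}x,\qquad \nu=\tfrac12(\sqrt\beta+\sqrt\gamma)^2 .
\]
Then $K_s(x)\le\|x\|_P^2/s$ and $K_{\pmin}(x)\ge\|x\|^2/2$. Also
$\gamma=\frac\nu2(1-r)^2$ and $\beta=\frac\nu2(1+r)^2$.

\begin{theorem}[Resolvent Metric]\label{thm:metric}
Let $x$ solve \eqref{eq:sys}, let $s(t)>0$ satisfy $\dot s=-\nu$, and put
$K(t)=K_{s(t)}(x(t))$. Then
\begin{equation}\label{eq:key}
\frac s\nu\,\dot K\le\Big(r\sqrt K+\frac{1-r}2E\Big)^2 .
\end{equation}
In particular, \eqref{eq:flow} is semi-contracting in the metric
$M=s^\sigma(I+sP^{-1})^{-1}$.
\end{theorem}

\begin{proof}
Write $x=y+v$ with $y=(I+sP^{-1})^{-1}x$ and $v=sP^{-1}y$. Then
$K=\|x\|^2-\ip xv$ and $\|y\|^2\le K$. Since $\partial_sK_s(x)=-\ip yv/s$ and
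$\ip y{\dot x}=\ip v{d-g}/s$,
\[
\frac s\nu\dot K=\ip yv+\frac2\nu\ip v{d-g}.
\]
The sector condition says that $\frac2\nu g=(1+\sigma)x-2rw$ with
$\|w\|\le\|x\|$. Also $\frac2\nu\|d\|\le(1-r)^2E$. With $\zeta=\|v\|-r\|x\|$ we
obtain
\[
\frac s\nu\dot K
=\sigma K-\sigma\|x\|^2-\|v\|^2+2r\ip vw+\frac2\nu\ip vd
\le\sigma K-\zeta^2+(1-r)^2E\|v\|.
\]
From $\|x\|\le\|y\|+\|v\|$ we get $(1-r)\|v\|\le\zeta+r\sqrt K$. Combining this
with $-\zeta^2+(1-r)E\zeta\le(1-r)^2E^2/4$ proves \eqref{eq:key}. For $E=0$,
\eqref{eq:key} says that $s^\sigma K$ is nonincreasing.
\end{proof}

\begin{remark}[The Constants]
The numbers $2/\nu$ and $\sigma$ are the step size and momentum of Polyak's
heavy-ball method \cite{polyak}, although no momentum is used here. In both
settings one rescales $[\gamma,\beta]$ onto $[(1-r)^2,(1+r)^2]$.
\end{remark}

\subsection{Every Preconditioned Flow is Algorithmically Stable}

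For $X\ge1$ let $\Gamma(X)=X^\sigma+\dfrac{X^\sigma-1}{3\sigma}$.

\begin{theorem}[Stability of the Flow]\label{thm:flow}
For every $P$, $n$ and $T$, the flow \eqref{eq:flow} satisfies
\[
\epsilon\le\frac{2L^2}{\gamma n}
\min\Big\{\sqrt2\,\Gamma(\chi),\ (\sqrt\kappa+2)\,\Gamma(\sqrt n)\Big\}
\lesssim\frac{L^2}{\gamma n}\min\{\chi,\sqrt n\}^\sigma .
\]
Moreover, every solution of \eqref{eq:sys} with $x(0)=0$ satisfies
\begin{equation}\label{eq:gain}
\|x(T)\|\le\sqrt2\,\Gamma(\chi)E .
\end{equation}
\end{theorem}

\begin{proof}
Let $x$ solve \eqref{eq:sys} with $x(0)=0$. We may assume $E,T>0$. We first show
that
\begin{equation}\label{eq:Kbound}
K_{s_0}(x(T))\le\Gamma(X)^2E^2
\quad\text{whenever } X\ge1 \text{ and } s_0X^2\ge\min\{\pmax,\gamma T\}.
\end{equation}
Take $s(t)=s_0+\nu(T-t)$, and let $t_0$ be the first time in $[0,T]$ with
$s(t_0)\le s_0X^2$. Either $t_0=0$ or $s(t_0)=s_0X^2$, so $K(t_0)\le E^2$ by
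\eqref{eq:energy}. Put $k=\max\{1,\sqrt K/E\}$ and use the variable
$\tau=\log(s(t_0)/s(t))$, which is at most $2\log X$. By \eqref{eq:key}, for
almost every $\tau$,
\[
\frac{dk}{d\tau}\le\frac{(rk+\frac{1-r}2)^2}{2k}
\le\frac\sigma2k+\frac{(1-r)(1+3r)}8\le\frac\sigma2k+\frac16 .
\]
Integrating from $k=1$ gives \eqref{eq:Kbound}. The choice $s_0=\pmin$, $X=\chi$
gives \eqref{eq:gain} and the first bound on $\epsilon$.

For the second bound take $x=\theta_S-\theta_{S'}$, $s_0=\gamma T/n$ and
$X=\sqrt n$, and write $\Gamma=\Gamma(\sqrt n)$. Since $\nu\ge2\gamma$, we have
$t_0\ge T/2$ and $s(t_0)=\gamma T$. Apply Theorem~\ref{thm:metric} with $E=0$ to
the difference quotients in time of either trajectory $\theta$, and pass to the
limit. With \eqref{eq:speed} this gives
\[
K_{s_0}(\dot\theta(T))\le n^\sigma K_{\gamma T}(\dot\theta(t_0))
\le\frac{n^\sigma L^2}{(\gamma T)^2}.
\]
Hence $s_0K_{s_0}(\dot x(T))^{1/2}\le2n^{\sigma/2}L/n\le\gamma\Gamma E$. At time
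$T$, split $x=y+v$ as in the preceding proof. Since $Pv=s_0y$ and
$g=d-P\dot x$,
\[
\ip xg=\ip yg+\ip vd-s_0\ip y{\dot x}.
\]
Define $Z\ge0$ by $\gamma Z^2=\ip xg$. Then $\|v\|\le\|x\|\le Z$,
$\|g\|\le\gamma\sqrt\kappa\,Z$ and $\|y\|\le\Gamma E$. By Cauchy--Schwarz,
$|\ip y{\dot x}|\le K_{s_0}(x)^{1/2}K_{s_0}(\dot x)^{1/2}$. Therefore
\[
Z^2\le(\sqrt\kappa\,\Gamma+1)EZ+\Gamma^2E^2,
\]
which implies $\|x(T)\|\le Z\le(\sqrt\kappa+2)\Gamma E$.
\end{proof}

\begin{remark}[No Preconditioner Destroys Generalization]
Since $\sigma<1$, the second bound is $o(n^{-1/2})$, uniformly in $P$, in $T$
and in the dimension. The proof uses the curvature bounds only for the empirical
risks, and not for the individual losses. It also covers data-independent scalar
learning rate schedules, which only reparametrize time.
\end{remark}

\subsection{Mini-Batches at Most Double the Exponent}

Now consider
\begin{equation}\label{eq:sgd}
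\theta_{t+1}=\theta_t-P^{-1}\frac1b\sum_{i\in\mathcal I_t}\nabla\ell(\theta_t,z_i),
\qquad P\succeq\frac{\beta+\gamma}2I,
\end{equation}
where the $\mathcal I_t$ are independent, uniformly random $b$-element subsets
of $\{1,\dots,n\}$. The step size is absorbed into $P$, and the condition on $P$
is the usual step size restriction.

\begin{theorem}[Stability of Mini-Batch Descent]\label{thm:sgd}
For all $1\le b\le n$ and all $T$, the iteration \eqref{eq:sgd} satisfies
\[
\epsilon\lesssim\frac{L^2}{\gamma n}\,\chi^\sigma
\min\big\{\chi,\sqrt{n/b}\big\}^\sigma .
\]
\end{theorem}

In this subsection we normalize $\nu=2$. Then
$h:=\frac{\beta+\gamma}2=1+\sigma$ and $\gamma\beta=(1-\sigma)^2$. We first
construct a discrete version of the metric, one eigenvalue $a$ of $P^{-1}$ at a
time.

\begin{lemma}\label{lem:disc}
Let $J_0=\lceil16/(1-\sigma)^2\rceil$. For integers $J\ge J_0$ and $0<a\le1/h$
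there are numbers $\mu_J>0$ and $m_J(a)\asymp J^\sigma/(1+aJ)$ such that, for
all real $x$ and $g$,
\[
m_J(a)(x-ag)^2\le m_{J+1}(a)x^2+\mu_J(g-\gamma x)(g-\beta x).
\]
\end{lemma}

\begin{proof}
Put $\alpha_J=4/((1-\sigma)J)$, $\mu_{J_0}=1$ and
$\mu_{J+1}=\mu_J(J+\sigma+\alpha_J)/(J+1)$. The ratio $\mu_{J+1}/\mu_J$ is
$1-(1-\sigma)/J+\mathcal O(J^{-2})$, so $\mu_J\asymp J^{\sigma-1}$. Write
$m=m_J(a)/\mu_J$ and $m'=m_{J+1}(a)/\mu_J$. We need the form
\begin{equation}\label{eq:form}
(m'-m+\gamma\beta)x^2-2(h-am)xg+(1-a^2m)g^2
\end{equation}
to be nonnegative.

If $a>(1-\sigma)/8$, take $m_J(a)=h\mu_J/a$. The cross term vanishes,
$1-a^2m=1-ah\ge0$, and $m'-m\ge-16/J\ge-\gamma\beta$.

If $a\le(1-\sigma)/8$, put $e=a+a^2$, $W_J=1+2e(J-1)$ and $m_J(a)=4J\mu_J/W_J$.
Then $W_J-4a^2J\ge aJ$, so $1-a^2m>0$. The determinant of \eqref{eq:form} is
$m'(1-a^2m)-4\sigma-m(1-2ha+\gamma\beta a^2)$. Multiplied by $W_JW_{J+1}/4$, it
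equals $b_2J^2+b_1J+\alpha_J(W_J-4a^2J)$, where
\begin{align*}
b_2&=4(e-a)(a-\sigma e)-2\gamma\beta a^2e\ \ge\ (1-\sigma)a^3,\\
b_1&=-2h(e-a)+4\sigma(e^2-a^2)-\gamma\beta a^2\ \ge\ -4a^2 .
\end{align*}
This is at least $a(1-\sigma)\big(aJ-\frac2{1-\sigma}\big)^2\ge0$. In both cases
$m_J(a)$ has the stated order.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $A=P^{-1}$, and call a matrix $I-AH$ a \emph{step} if $H$ is symmetric and
$\gamma I\preceq H\preceq\beta I$. Let $\Phi$ be a product of $j$ steps, and put
$j_0=\lceil J_0\pmin\rceil\asymp\pmin$. Sum Lemma~\ref{lem:disc} over an
eigenbasis of $A$. The terms with $\mu_J$ have a nonpositive sum, by the sector
condition. Iterating from $J=j_0+j-1$ down to $J=j_0$ gives
\begin{equation}\label{eq:prod}
\|\Phi x\|^2\lesssim\Big(\frac{j+j_0}{j_0}\Big)^\sigma
\min\Big\{\|x\|^2,\frac{\|x\|_P^2}{j+j_0}\Big\}.
\end{equation}
The sector condition and $A\preceq I/h$ also give
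\begin{equation}\label{eq:denergy}
\|(I-AH)x\|_P^2\le\|x\|_P^2-\frac{\gamma\beta}h\|x\|^2
\le\Big(1-\frac c{\pmax}\Big)\|x\|_P^2 .
\end{equation}
Finally $(I-AH)A=A(I-AH)^T$. So if $\widetilde\Phi$ is the product of the same
steps in reverse order, then
\begin{equation}\label{eq:reverse}
\widetilde\Phi A=A\Phi^T .
\end{equation}

Run \eqref{eq:sgd} on $S$ and $S'$ with the same batches. The difference obeys
$x_{t+1}=(I-AH_t)x_t+Ad_t$, where $\|d_t\|\le2L/b$, and $d_t=0$ unless
$\mathcal I_t$ contains the replaced index. Let $\xi_j$ indicate that this index
lies in $\mathcal I_{T-1-j}$, and let $\Phi_j=(I-AH_{T-1})\cdots(I-AH_{T-j})$.
Choose a unit vector $v$ with $\ip v{x_T}=\|x_T\|$, and put
$\lambda_j=A\Phi_j^Tv=\widetilde\Phi_jAv$. Then
\begin{equation}\label{eq:duhamel}
\|x_T\|\le\frac{2L}b\sum_{j\ge0}\xi_j\|\lambda_j\| .
\end{equation}
Here we have extended the sequences to all $j\ge0$, with arbitrary further steps
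and with the $\xi_j$ i.i.d.\ Bernoulli variables of mean $b/n$.

Each $\lambda_{j+1}$ is obtained from $\lambda_j$ by a step. By \eqref{eq:prod},
\[
\|\lambda_j\|_P^2\le\|\Phi_jA^{1/2}\|^2\lesssim j_0^{-\sigma}(j+j_0)^{\sigma-1}.
\]
Use this at index $\lfloor j/3\rfloor$, and then use \eqref{eq:denergy} up to
index $\lfloor2j/3\rfloor$. From there, either apply \eqref{eq:prod} or
telescope \eqref{eq:denergy}. For a small enough $c$ this yields
\begin{equation}\label{eq:w}
\|\lambda_j\|\lesssim w_j,\qquad\sum_{i\ge j}\|\lambda_i\|^2\lesssim w_j,
\qquad w_j:=j_0^{-\sigma}(j+j_0)^{\sigma-1}e^{-cj/\pmax}.
\end{equation}
These bounds hold for every realization of the batches, so the dependence
between $\lambda_j$ and $\xi_j$ plays no role. Since
$\sum_jw_j\lesssim(\pmax/j_0)^\sigma$, we get
$\Ex\|x_T\|\lesssim\chi^{2\sigma}L/n$.

It remains to treat $n/b\le\chi^2$. Put $\Delta=\lceil n/b\rceil$. The indices
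$j<2\Delta$ contribute
$\mathcal O(\Delta^\sigma L/n)=\mathcal O(\Delta^{\sigma/2}\chi^\sigma L/n)$ to
the expectation of \eqref{eq:duhamel}. For the others, use the blocks
$I_k=[k\Delta,(k+1)\Delta)$. The count $N_k=\sum_{j\in I_k}\xi_j$ has
$\Ex N_k^2\le6$. Averaging \eqref{eq:prod} over starting points in the preceding
block gives
\[
\max_{j\in I_k}\|\lambda_j\|^2\lesssim
\Delta^{\sigma-1}\sum_{i\in I_{k-1}}\|\lambda_i\|^2 .
\]
By Cauchy--Schwarz and \eqref{eq:w}, for every $l\ge0$,
\[
\Ex\sum_{2^l<k\le2^{l+1}}N_k\max_{j\in I_k}\|\lambda_j\|
\lesssim\big(2^l\Delta^{\sigma-1}w_{2^l\Delta}\big)^{1/2}
\le\Delta^{\sigma/2-1}\Big(\frac{2^l\Delta}{j_0}\Big)^{\sigma/2}
e^{-c2^l\Delta/(2\pmax)} .
\]
The sum over $l$ is $\mathcal O(\Delta^{\sigma/2-1}\chi^\sigma)$. Multiplying by
$2L/b$ and using $b\Delta\ge n$ completes the proof.
\end{proof}

\subsection{The Generalization Error Can Overshoot by $\chi^\sigma$}

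\begin{theorem}[Sharpness for the Flow]\label{thm:lowflow}
Fix $\kappa>1$ and $\delta>0$, and let constants depend on both. For every
sufficiently large $\chi$ there are a diagonal $P$ with condition number
$\chi^2$ in dimension $\mathcal O(\log^2\chi)$, a $C^\infty$ loss satisfying
Assumption~\ref{ass}, a time $T$ and a distribution on two examples such that
the flow \eqref{eq:flow} has
\begin{align*}
\epsilon&\gtrsim\chi^\sigma\frac{L^2}{\gamma n}
&&\text{for all } n\ge\chi^{2+\sigma+\delta},\\
\Ex[R(\theta_S)-R_S(\theta_S)]&\gtrsim\chi^\sigma\frac{L^2}{\gamma n}
&&\text{for all } n\ge\chi^{2(2+\sigma+\delta)} .
\end{align*}
\end{theorem}

In this subsection and the next we normalize $\gamma=1-q$ and $\beta=1+q$, where
$q=\frac{\kappa-1}{\kappa+1}$. With $k=\sqrt{1-q^2}$ we have
$\sigma=\frac{1-k}{1+k}$. Fix a smooth $\omega:\R\to[0,1]$ that vanishes on
$(-\infty,1]$ and equals $1$ on $[2,\infty)$.

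The proof uses two lemmas. The first builds a perturbation that passes from the
slowest coordinate to faster and faster ones, growing as it does so, while
staying strictly inside the sector.

\begin{lemma}\label{lem:cascade}
Let $N\ge2$, $0<\eta\le\sigma/2$ and $\Lambda(t)=\min\{N,6/(3-t)\}$, with
$\Lambda(3)=N$. Let $x_0^*(t)$ be either $1-e^{-t}$ or $e^{-t}$. There are an
integer $M=\mathcal O(\eta^{-1}\log N)$, a matrix $A=\diag(1,a_1,\dots,a_M)$
with $1<a_1<\dots<a_M=N$, and smooth functions $x_1^*,\dots,x_M^*$ on $[0,3]$
that vanish on $[0,1]$, with the following property. Put $u_0^*=0$ and
$u_i^*=x_i^*+\dot x_i^*/a_i$ for $i\ge1$. Then on $[1,3]$, and on all of $[0,3]$
if $x_0^*=e^{-t}$:
\begin{enumerate}
\item[(a)] $\|x^*\|^2\asymp\Lambda^{\sigma-\eta}$;
\item[(b)] $\|u^*\|\le\big(q-c_0(\eta+\Lambda/N)\big)\|x^*\|$, where
$c_0=c_0(\kappa)\in(0,q/4]$;
\item[(c)] $\|A^{-1}\ddot x^*\|\lesssim\Lambda\|x^*\|$, and
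$\|\partial_t^jx^*\|+\|\partial_t^ju^*\|\lesssim N^j\|x^*\|$ for $j\le2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define
\[
X(s)=(1+(1+k)s)e^{-ks},\qquad U(s)=X(s)-X'(s)=(1+k)^2se^{-ks},
\]
and put $\psi=q^2X^2-U^2$ and $\Psi(s)=(1+k)^2(1+(1+k)s)e^{-2ks}$. Then
\begin{equation}\label{eq:profile}
\psi(s)=\sigma\Psi(s)+s\Psi'(s),
\end{equation}
since both sides equal $(1+k)^2[\sigma+2(1-k)s-2k(1+k)s^2]e^{-2ks}$. Also
$|X^{(j)}|\lesssim X$ for $j\le3$, and $X^2+|\psi|+s|\psi'|\lesssim e^{-ks}$, on
$s\ge0$.

Let $a_i=N^{i/M}$, where $M$ is the least integer for which the mesh
$\Delta=(\log N)/M$ is at most $c_1\eta$. The constant $c_1$ will be small. Put
$W(a)=a^{-\eta}e^{-a/N}$ and $\tau=3-t$, and define $\hat x(t),\hat u(t)\in\R^M$
by
\[
(\hat x_i,\hat u_i)=\sqrt{\Delta\,a_i^\sigma W(a_i)}\;
\big(X(a_i\tau),U(a_i\tau)\big).
\]
Thus $\hat u_i=\hat x_i+\partial_t\hat x_i/a_i$. We have
$e^{-ka\tau-a/N}\le e^{-ka/\Lambda}$. Comparing sums with the integrals
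$\int_0^\infty a^{\sigma-\eta+p-1}e^{-ka/\Lambda}\,da$, $p\in\{0,2\}$, gives the
upper bounds in
\begin{equation}\label{eq:sizes}
\|\hat x\|^2\asymp\Lambda^{\sigma-\eta},\qquad
\|A\hat x\|^2\lesssim\Lambda^{2+\sigma-\eta},
\end{equation}
where $A$ acts on $\R^M$ by its last $M$ entries. The lower bound comes from the
grid points in $[\Lambda/2,\Lambda]\subset[1,N]$, where $a\tau\le6$.

The quantity $q^2\|\hat x\|^2-\|\hat u\|^2$ is a Riemann sum, in the variable
$\log a$, for $\int_1^NW(a)a^{\sigma-1}\psi(a\tau)\,da$. Its error is at most
$\Delta$ times the total variation of $a\mapsto W(a)a^\sigma\psi(a\tau)$ on
$[1,N]$, and hence is $\mathcal O(\Delta\Lambda^{\sigma-\eta})$. By
\eqref{eq:profile} and integration by parts, the integral equals
\[
\Big[W(a)a^\sigma\Psi(a\tau)\Big]_1^N
+\int_1^N\Big(\eta+\frac aN\Big)W(a)a^{\sigma-1}\Psi(a\tau)\,da .
\]
The function $\Psi$ is positive and bounded. Restricting the last integral to
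$[\Lambda/2,\Lambda]$ and taking $c_1$ small, we obtain
\begin{equation}\label{eq:slack}
q^2\|\hat x\|^2-\|\hat u\|^2\ge c(\eta+\Lambda/N)\Lambda^{\sigma-\eta}-C .
\end{equation}

Set $x_i^*=c_2\,\omega(t)\hat x_i(t)$ for $i\ge1$, with $c_2$ small. On the
stated time range $e^{-3}\le x_0^*\le1$, and $\Lambda\le6$ for $t\le2$. So (a)
and (c) follow from \eqref{eq:sizes} and $|X^{(j)}|\lesssim X$. For $t\le2$ we
have $\|u^*\|\le Cc_2\le\frac q2\|x^*\|$. For $t\ge2$ we have
$u^*=(0,c_2\hat u)$, and the term $q^2(x_0^*)^2$ absorbs the term $Cc_2^2$ coming
from \eqref{eq:slack}. Hence
$q^2\|x^*\|^2-\|u^*\|^2\gtrsim(\eta+\Lambda/N)\|x^*\|^2$, which proves (b).
\end{proof}

The second lemma turns time-varying curvature into a fixed loss. It adds one
coordinate $\phi$, which will act as a clock.

\begin{lemma}\label{lem:clock}
Let $N\ge1$ and $0<\eta\le q$. Let $Q(\phi,x)$, with $\phi\in\R$ and
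$\dim x\ge2$, be positively homogeneous of degree two in $x$ and smooth for
$x\ne0$. Suppose that $\|\nabla_x^2Q\|\le q-\eta$ and
$\|\partial_\phi^j\nabla_x^2Q\|\lesssim N^j$ for $j=1,2$. Then there is a
$(1-q)$-strongly convex function $f$ with $(1+q)$-Lipschitz gradient such that
\[
f(\phi,x)=\tfrac12(\phi-1)^2+\tfrac12\|x\|^2-Q(\phi,x)
\qquad\text{for }\|x\|\le e^{-C/\eta}/N,
\]
and $\|\nabla f(\phi,x)-(\phi-1,x)\|\lesssim1/N$ everywhere. If $Q$ is
$C^\infty$, so is $f$.
\end{lemma}

\begin{proof}
Put $\alpha=c\eta$ and $\rho=\alpha e^{-1/\alpha}/N\ge e^{-2/\alpha}/N$. Let
$\zeta(x)=1-\omega(1+\alpha\log(\|x\|/\rho))$, and define $f$ by the displayed
formula with $\zeta Q$ in place of $Q$. The function $\zeta$ equals $1$ for
$\|x\|\le\rho$ and vanishes for $\|x\|\ge\alpha/N$. It satisfies
$\|\nabla^j\zeta\|\lesssim\alpha\|x\|^{-j}$ for $j=1,2$. By homogeneity,
$|\partial_\phi^jQ|\lesssim N^j\|x\|^2$ and
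$\|\partial_\phi^j\nabla_xQ\|\lesssim N^j\|x\|$ for $j\le2$.

These estimates show that $f$ is $C^1$ and give the gradient bound. They also
show that, for $x\ne0$, the Hessian of $\zeta Q$ differs from
$\diag(0,\zeta\nabla_x^2Q)$ by $\mathcal O(\alpha)$. For small $c$, therefore,
$\|\nabla^2f-I\|\le q$ off the line $\{x=0\}$. Segments that avoid this line are
dense, so the curvature bounds hold everywhere.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowflow}]
Take $N=\chi^2$ and $\eta=C_1/\log N$, where $C_1$ is a large constant. Then
$N^{-\eta}\asymp1$, and $\eta\le\sigma/2$ for large $\chi$. Below, $o(\cdot)$
refers to $\chi\to\infty$.

\emph{A linear system.} Apply Lemma~\ref{lem:cascade} with $x_0^*=1-e^{-t}$. Put
$B(t)=B(x^*(t),u^*(t))$ for $t\ge1$, as in \eqref{eq:B}, and $B(t)=0$ for
$t\le1$. Then $\|B\|\le q-c_0\eta$ and $\|\partial_t^jB\|\lesssim N^j$ for
$j\le2$. Let $T=3-1/N$. Compose $B$ with a smooth time change that is the
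identity up to $T$ and is constant after time $3$, with first derivative in
$[0,1]$ and second derivative $\mathcal O(N)$. This defines $B$ on $\R$, with
the same bounds.

For a constant vector $d$, let $Gd$ be the value at time $T$ of the solution of
\begin{equation}\label{eq:lin}
A^{-1}\dot x=-(I-B(t))x+d,\qquad x(0)=0 .
\end{equation}
Let $e_0$ be the basis vector of the coordinate $x_0$. For $d=e_0$ the solution
is $x^*$. So $Ge_0=x_0^*(T)e_0+\alpha e$ for a unit vector $e\perp e_0$ and some
$\alpha\asymp\chi^\sigma$. By \eqref{eq:gain}, $\|G\|\lesssim\chi^\sigma$. By
\eqref{eq:energy}, $|\ip{e_0}{Gd}|\le\|d\|/\gamma$. Hence
$v=e_0+\frac\alpha{2\|G\|}e$ satisfies $\|v\|\le2$ and
\begin{equation}\label{eq:numrange}
\ip v{Gv}\ge\frac{\alpha^2}{4\|G\|}-\frac2\gamma\gtrsim\chi^\sigma .
\end{equation}

\emph{The loss.} Let $Q(\phi,x)=\frac12x^TB(-\log(1-\phi))x$, extended as a
constant in $\phi$ to $\phi\ge1$. Apply Lemma~\ref{lem:clock} with margin
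$c_0\eta$. The constants in both lemmas depend only on $\kappa$. We can
therefore choose $C_1$ so that the formula for $f$ holds on
$\|x\|\le\rho:=\chi^{-2-\delta/2}$. With $\theta=(\phi,x)$, put
\[
\ell(\theta,z)=f(\phi,x)-z\ip vx,\qquad z\in\{-1,0,1\},\qquad
P^{-1}=\diag(1,A),\qquad\theta(0)=0 .
\]
We have $\|\nabla R_S(0)\|\le3$, and the flow decreases $R_S$. So every
trajectory stays in the ball of radius $6/\gamma$, and we may take $L\asymp1$.

\emph{The trajectories.} They depend on $S$ only through the mean $\bar z$. For
$\bar z=0$ we have $x\equiv0$. Comparing with this trajectory by
\eqref{eq:gain},
\begin{equation}\label{eq:apriori}
\|x(t)\|\lesssim\chi^\sigma|\bar z|\qquad\text{for all $t$ and all $\bar z$}.
\end{equation}
Suppose $|\bar z|\le z_*:=\chi^{-2-\sigma-3\delta/4}$. For large $\chi$ this
gives $\|x(t)\|\le\rho$, so $\dot\phi=1-\phi+\partial_\phi Q$ with
$|\partial_\phi Q|\lesssim N\rho^2=o(1/N)$. Hence the clock time
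$t'=-\log(1-\phi)$ satisfies $dt'/dt=1+o(1/N)$ for $0\le t\le4$.

As a function of $t'$, the vector $x$ therefore solves \eqref{eq:lin} with
$d=\bar zv$ and an extra disturbance of norm $o(\chi^\sigma/N)|\bar z|$. By
\eqref{eq:gain}, this disturbance changes the solution by $o(1)|\bar z|$. Since
$\|dx/dt'\|\lesssim N\chi^\sigma|\bar z|$, replacing $t'(T)$ by $T$ changes it
by $o(\chi^\sigma)|\bar z|$. Thus $x(T)=\bar z\,(Gv+o(\chi^\sigma))$, and
\eqref{eq:numrange} gives
\begin{equation}\label{eq:response}
\bar z\ip v{x(T)}\gtrsim\chi^\sigma\bar z^2\qquad\text{for }|\bar z|\le z_* .
\end{equation}

\emph{The two bounds.} Let $S$ consist of zeros, and obtain $S'$ by changing one
of them to $1$. On $S'$ we have $\ip v{x(T)}\gtrsim\chi^\sigma/n$ by
\eqref{eq:response}. The two numbers
$\ell(\theta_{S'},\pm1)-\ell(\theta_S,\pm1)$ differ by twice this quantity,
which proves the first bound.

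Now let the examples be uniform on $\{-1,1\}$. Then
$R(\theta_S)-R_S(\theta_S)=\bar z\ip v{x(T)}$, $\Ex\bar z^2=1/n$ and
$\Ex\bar z^4\le3/n^2$. By \eqref{eq:apriori} and \eqref{eq:response},
\[
\Ex[R(\theta_S)-R_S(\theta_S)]
\ge\chi^\sigma\Big(\frac cn-C\,\Ex\big[\bar z^2\,\mathbf 1_{|\bar z|>z_*}\big]\Big)
\ge\frac{\chi^\sigma}n\Big(c-\frac{3C}{nz_*^2}\Big).
\]
In the stated range $nz_*^2\ge\chi^{\delta/2}$, which proves the second bound.
\end{proof}

\begin{remark}[Overshoot]
In this example the expected generalization error is $0$ at the start and at
most $2L^2/\gamma n$ in the limit. In between it exceeds $L^2/\gamma n$ by a
factor of order $\chi^\sigma$. So an overshoot of the kind suggested in
\cite[Section 5.2]{kws} does occur, even with a deterministic initialization.
\end{remark}

\subsection{Mini-Batches Can Double the Exponent}

A replaced example acts on the full-batch flow as a steady force, but on
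\eqref{eq:sgd} as a rare impulse. An impulse can enter through a fast
coordinate, be stored in the slowest one, and later return to the fast ones.
The mechanism of Lemma~\ref{lem:cascade} is then used twice.

\begin{theorem}[Sharpness for Mini-Batch Descent]\label{thm:lowsgd}
Fix $\kappa>1$. For every sufficiently large $\chi$ there are a diagonal
$P\succeq\frac{\beta+\gamma}2I$ with condition number $\chi^2$, a loss
satisfying Assumption~\ref{ass} and a time $T$ such that \eqref{eq:sgd} has
\[
\epsilon\gtrsim\chi^{2\sigma}\frac{L^2}{\gamma n}
\qquad\text{whenever }\chi^4\le b\le n/\chi^2 .
\]
\end{theorem}

\begin{proof}
\emph{Discretization.} Apply Lemma~\ref{lem:cascade} with $x_0^*=e^{-t}$,
$N=c_3\chi^2$ and $\eta=C_1/\log N$, where $c_3\le1$ is small and $C_1$ is
large. Put $\bar A=\chi^{-2}A$, $J=\lfloor3\chi^2\rfloor$,
$y_j=x^*(j/\chi^2)$ and $u_j=y_j+\bar A^{-1}(y_{j+1}-y_j)$. Over one time step
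$\Lambda$ changes by a bounded factor. So Taylor's formula with (a) and (c)
gives
\[
\|u_j-u^*(j/\chi^2)\|\le C\chi^{-2}\Lambda\|y_j\|=Cc_3\frac\Lambda N\|y_j\| .
\]
For small $c_3$, (b) shows that $B_j=B(y_j,u_j)$ has norm at most $q-c_0\eta$.
The matrix $F_j=I-\bar A(I-B_j)$ maps $y_j$ to $y_{j+1}$. Hence
$\Phi=F_{J-1}\cdots F_0$ maps $e_0$ to $y_J$, and
$\|y_J\|^2\asymp\chi^{2\sigma}$. Let $v=y_J/\|y_J\|$ and
$\widetilde\Phi=F_0\cdots F_{J-1}$. By \eqref{eq:reverse}, for $0\le w\le J$,
\begin{equation}\label{eq:twice}
v^T\Phi(I-\bar A)^w\widetilde\Phi\bar Av
=(\Phi^Tv)^T(I-\bar A)^w\bar A\,(\Phi^Tv)
\ge(1-\chi^{-2})^J\chi^{-2}\|y_J\|^2\gtrsim\chi^{2\sigma-2}.
\end{equation}
In the middle expression we kept only the coordinate $e_0$.

\emph{The loss.} Let $\theta=(\phi,x)$ with
$x=(x^{\rm in},x^{\rm out},x^{(0)},\dots,x^{(J-1)})$, where $x^{\rm in}$ and
$x^{\rm out}$ are scalars and $x^{(s)}\in\R^{M+1}$. Put
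$P^{-1}=\diag(\chi^{-2},1,1,\bar A,\dots,\bar A)$ and $\theta_0=0$. For
$0\le t\le3J$, let $Q_t(x)$ be the sum over $0\le s<J$ of the following terms:
\begin{itemize}
\item $\frac q2\,x^{\rm in}\ip v{x^{(s)}}$ if $t=s+1$;
\item $\frac12\ip{x^{(s)}}{B_{J-1-j}\,x^{(s)}}$ if $t=s+2+j$ with $0\le j<J$;
\item $\frac12\ip{x^{(s)}}{B_j\,x^{(s)}}$ if $t=2J+1+j$ with $0\le j<J$.
\end{itemize}
For each $t$ these terms involve disjoint sets of variables, so
$\|\nabla^2Q_t\|\le q-c_0\eta$. Put $Q_{3J+1}(x)=\frac q6\,x^{\rm out}\|x\|$,
whose Hessian has norm at most $q/2$ for $x\ne0$. Let $T=3J+2$.

The points $\phi_t=1-(1-\chi^{-2})^t$, $t<T$, are at least $c/N$ apart. Choose
smooth functions $\varphi_t:\R\to[0,1]$ with disjoint supports, with
$\varphi_t=1$ near $\phi_t$, and with $|\varphi_t^{(j)}|\lesssim N^j$ for
$j\le2$. Apply Lemma~\ref{lem:clock} to $Q=\sum_t\varphi_t(\phi)Q_t(x)$, and
choose $C_1$ so that the formula for $f$ holds on $\|x\|\le\chi^{-5/2}$. Define
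\[
\ell(\theta,z)=f(\theta)-\ip z\theta,\qquad
z\in\{0,\,e_{\rm in},\,e_{\rm out},\,-e_{\rm out}\}.
\]
Let $\theta^\circ$ be the point $\phi=1$, $x=0$. On any training set, with batch
mean $\bar z_t$,
\[
\theta_{t+1}-\theta^\circ=(I-P^{-1})(\theta_t-\theta^\circ)+\bar z_t+\mathcal O(1/N).
\]
The matrix $I-P^{-1}$ annihilates $\bar z_t$ and has norm $1-\chi^{-2}$. So all
trajectories stay in a ball of radius $\mathcal O(1)$, and we may take
$L\asymp1$.

\emph{The trajectories.} Let $S$ consist of zeros, so that $x\equiv0$ on $S$.
Obtain $S'$ by changing one example to $e_{\rm in}$, and let $\xi_t$ indicate
that this example is in batch $t$. On $S'$, as long as $\|x_t\|\le\chi^{-5/2}$,
the clock takes the values $\phi_t$ exactly and step $t$ uses $Q_t$. Block $s$
is zero up to time $s+1$, so it does not feed back into $x^{\rm in}$. Hence
\[
x^{\rm in}_{s+1}=\frac{\xi_s}b,\qquad
x^{(s)}_{s+2}=\frac{q\xi_s}{2b}\bar Av,\qquad
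x^{(s)}_{T-1}=\frac{q\xi_s}{2b}\,\Phi(I-\bar A)^{J-1-s}\widetilde\Phi\bar Av .
\]
The $\bar A^{-1}$-norm of block $s$ is at most $1/b$ at time $s+2$. By
\eqref{eq:denergy} it does not increase up to time $T-1$, and it dominates the
Euclidean norm. Also $x_t^{\rm out}=0$ for $t<T$. So
$\|x_t\|\le\sqrt{J+1}/b\le\chi^{-5/2}$ for $t<T$, which justifies the formulas
by induction.

The last step gives $x_T^{\rm out}=\frac q6\|x_{T-1}\|\ge0$. Since $Jb/n\le3$,
the probability that $\xi_s=1$ for some $s<J$ is at least $c\chi^2b/n$. By
\eqref{eq:twice},
\[
\Ex x_T^{\rm out}\gtrsim\frac{\chi^2b}n\cdot\frac{\chi^{2\sigma-2}}b
=\frac{\chi^{2\sigma}}n .
\]
The two numbers
$\Ex[\ell(\theta_{S'},\pm e_{\rm out})-\ell(\theta_S,\pm e_{\rm out})]$ differ
by $2\,\Ex x_T^{\rm out}$, which completes the proof.
\end{proof}

\section{Examples}

\subsection{Plain Gradient Flow on Anisotropic Problems}

Suppose the losses are $\gamma$-strongly convex, $\beta$-smooth and
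$L$-Lipschitz with respect to a norm $\|\cdot\|_\Sigma$, and that we run
$\dot\theta=-\nabla R_S(\theta)$ with no preconditioner. In the coordinates
$\Sigma^{1/2}\theta$ this is \eqref{eq:flow} with $P=\Sigma^{-1}$, so $\chi^2$
is the condition number of $\Sigma$. The Euclidean analysis of \cite{hrs} gives
$2\chi^2L^2/\gamma n$. Theorem~\ref{thm:flow} replaces $\chi^2$ by
$\sqrt2\,\Gamma(\chi)$. For $\kappa=4$ we have $\sigma=1/9$, and a factor
$\chi^2=10^{12}$ becomes about $22$. The second bound in that theorem does not
involve the spectrum of $\Sigma$ at all.

\subsection{Ridge Regression Does Not Show the Effect}

The lower bounds need a Hessian that changes along the trajectory. If every
$\ell(\cdot,z)$ is quadratic, then $\epsilon\le C\kappa L^2/\gamma n$ for every
$P$, with an absolute constant $C$. This follows from the standard contour
representation of the matrix exponential.

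Translate so that $\theta(0)=0$, and write $\nabla R_S(\theta)=H\theta-w$. Then
\[
\theta_S=\frac1{2\pi i}\int e^{\zeta T}(\zeta P+H)^{-1}w\,\frac{d\zeta}\zeta ,
\]
where the contour is the boundary of $\{|\arg\zeta|\le3\pi/4,\ |\zeta|\ge1/T\}$,
oriented upward. On it, $|u^*(\zeta P+H)u|\ge\gamma/\sqrt2$ for every complex
unit vector $u$, so $\|(\zeta P+H)^{-1}\|\le\sqrt2/\gamma$. We have $\|w\|\le L$,
and replacing one example changes $w$ by at most $2L/n$ and $H$ by at most
$\beta/n$. By the resolvent identity, $(\zeta P+H)^{-1}w$ changes by at most
$5\kappa L/\gamma n$. The claim follows, since
$\int|e^{\zeta T}|\,|d\zeta|/|\zeta|$ is an absolute constant.

\section{Weaker Assumptions on the Loss}\label{sec:weak}

We now drop smoothness, which formally corresponds to $\sigma=1$. The losses are
finite and $\gamma$-strongly convex, and $L$ bounds their subgradients on a
convex set containing the trajectories. The inclusion
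$P\dot\theta\in-\partial R_S(\theta)$ has a unique Lipschitz solution, along
which $\frac d{dt}R_S=-\|\dot\theta\|_P^2$ almost everywhere \cite{brezis}. In
this setting the answer is sharp for all $\chi$ and $n$.

\begin{theorem}[Nonsmooth Losses]\label{thm:nonsmooth}
For every $P$ and $T$,
\[
\epsilon\le\frac{2L^2}{\gamma n}\min\{\chi,1+\sqrt n\}.
\]
For all $\chi\ge1$ and $n\ge3$ this bound is attained up to an absolute
constant, in dimension at most three.
\end{theorem}

\begin{proof}
The proofs of \eqref{eq:energy} and \eqref{eq:speed} use the sector condition
only through $\ip xg\ge\gamma\|x\|^2$. So they remain valid, the second for
almost every $t$. The first gives $\|x\|\le\chi E$. Together they give, for
almost every $t$,
\[
\gamma\|x\|^2\le\ip x{d-P\dot x}
\le\gamma E\|x\|+\|x\|_P\|\dot x\|_P\le\gamma E\|x\|+\sqrt2\,EL .
\]
Since $L=\gamma nE/2$, this implies $\|x\|\le(1+\sqrt n)E$. By continuity the
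bound holds for every $t$.

For sharpness we may assume $\chi^2\le n$. Otherwise, use $\sqrt n$ in place of
$\chi$ and add an idle coordinate to raise the condition number. Take
$P=\diag(1,\chi^{-2})$, $\theta(0)=0$ and
\[
\ell(\theta,z)=\tfrac12\|\theta\|^2-\ip z\theta
+\max\{0,\ \theta_1-\theta_2/\chi-\tfrac12\},\qquad z\in\{0,e_1,\pm e_2\}.
\]
All trajectories stay in the ball of radius $2$, so we may take $\gamma=1$ and
$L=5$. Suppose the examples have mean $\zeta e_1$ with $\frac12<\zeta\le1$. Then
$\theta=(\zeta(1-e^{-t}),0)$ until the time
$t_\zeta=\log\frac{2\zeta}{2\zeta-1}$. After that the solution slides along the
kink:
\[
\theta=(\tfrac12+w,\ \chi w),\qquad
w=\frac{\zeta-1/2}{1+\chi^2}\Big(1-e^{-(1+\chi^2)(t-t_\zeta)/2}\Big).
\]
This is checked by substitution, with the multiplier $\dot w+\chi^2w\in[0,1]$ for
the maximum.

Compare $\zeta=1$ with $\zeta=1-1/n$ at time $T=t_1+1/n$. Since
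$dt_\zeta/d\zeta\le-1$, the second trajectory still has $\theta_2=0$. The first
has $\theta_2\ge\chi/8n$. Testing with $z=\pm e_2$ gives $\epsilon\ge\chi/8n$.
\end{proof}

\section{Concluding Remarks}

\subsection{Comparison to Related Work}\label{sec:compare}

For the preconditioned flow, the exponent $3$ of \cite{kws} falls to $1$ by the
elementary estimate \eqref{eq:energy}. Theorems~\ref{thm:flow}
and~\ref{thm:lowflow} show that the correct exponent is $\sigma$, so no other
choice of metric can improve it. The general bounds in \cite{kws} do not depend
on the batch size. Theorems~\ref{thm:sgd} and~\ref{thm:lowsgd} show that the
true worst case does: it is $\mathcal O(\chi^\sigma)$ for $b=n$, and of order
$\chi^{2\sigma}$ for $\chi^4\le b\le n/\chi^2$.

Vary et al.\ \cite{vary} obtain contraction in the norm of the loss under a
spectral alignment condition, which in our notation is $\chi^2<1/\sigma$. For a
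general preconditioner, the $1/n$ term of their excess risk bound has order
$\pmax\operatorname{tr}(P^{-1}V)/\gamma n$, where $V$ bounds the gradient
covariance. This can be as large as $\chi^2L^2/\gamma n$. Their bounds depend on
the distribution and need no Lipschitz assumption, so they are not implied by
ours. Bounds that pass through the minimizer, as in \cite{cp} and in the
Polyak--\L{}ojasiewicz results of \cite{vary}, have a statistical term that does
not depend on $P$. They also contain the optimization error, which does not
vanish as $n\to\infty$ at a fixed stopping time. The second bound of
Theorem~\ref{thm:flow} has no such term.

\subsection{Future Directions}

Two parameter ranges remain open. First, fix a finite $\kappa$ and take the
worst $P$ for each $n$. Our results place the stability of the flow between
$n^{-1+\sigma/(2+\sigma)-o(1)}$ and $n^{-1+\sigma/2}$, and we have not
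determined the exact exponent. Second, we have not proved that
Theorem~\ref{thm:sgd} is sharp outside the range of batch sizes in
Theorem~\ref{thm:lowsgd}.

All our results concern a fixed preconditioner. The exponential instability of
non-quadratic mirror descent \cite{vssk} suggests that an extension to
state-dependent preconditioners will need a limit on how fast they vary.

\end{document}
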